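# The Price of Ranking Respondents by Their Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what a survey planner pays for ranking her respondents by expertise. Infinitely many risk-neutral respondents share a common prior, payments are nonnegative, and every lie must reduce the liar's expected payment by at least one unit. We compare the cheapest such payoff with the cheapest one that also orders the respondents by their posterior probabilities of the true state of nature. Suppose that there are at most $M$ types and $N$ states, and that the posteriors of any one state differ by a factor of at most $R>1$. Put $K=\min(M,N)$. The worst-case ratio of the two costs is $1$ if $K=2$, is exponential in $M$ for each fixed $N\ge3$, and equals $R^2K^{(1/2+o(1))M}$ as $K\to\infty$. No locality or smoothness is assumed. If only a unique best expert has to come first, or if the ranking is needed only up to a fixed tolerance, the ratio is at most linear in $M$ for fixed $R$. We close with an implementation that does not use the prior.

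**Key words:** ranking experts, Bayesian Truth Serum, limited liability, balanced collections, anti-Hadamard matrices

## 1 Introduction

Suppose that a planner surveys a large population of Bayesian respondents, and wants both to obtain honest answers and to learn who the experts are. The Bayesian Truth Serum (BTS) of Prelec (2004) does both. It is incentive compatible (IC), and it gives higher scores to respondents who put higher probability on the true state of nature. Cvitanić, Prelec, Radas and Šikić (2020), henceforth CPRS, call the second property ranking by posteriors, PstR. They prove that it holds for every system of payoffs that is strictly IC for all priors and is *posterior-local*, that is, uses the posteriors of the realized state but not those of the other states.

Ranking thus appears as a free by-product of truth-telling. But a planner who pays in money need not use local payoffs, and for her ranking is an additional constraint. This raises our questions: How much does the constraint add to the cost of a truthful survey? Can the increase be bounded independently of how hard the types are to tell apart?

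We require payments to be nonnegative, and every lie to cost the liar at least one unit in expectation. The *price of ranking* is the factor by which PstR raises the least expected payment. Consider all priors with at most $M$ types and $N$ states, under which the posteriors of any one state differ by a factor of at most $R>1$. With $K=\min(M,N)$, our main theorem gives

$$\text{worst-case price of ranking}\;=\;R^2\,K^{(1/2+o(1))M}\qquad\text{as }K\to\infty,$$

uniformly in $R$. The price is $1$ when $K=2$, and three states already make it exponential in $M$. The lower bounds hold even if the planner knows the prior.

Our second theorem says that, for fixed $R$,

$$\text{price of putting a unique best expert first, or of ranking up to a fixed tolerance}\;=\;O(M).$$

So the high price comes from having to order respondents whose posteriors are close.

The main theorem rests on a link with cooperative game theory. In each state, consider the sets of types whose posteriors exceed a given level. Because posteriors sum to one, these sets form a *balanced collection*: they can be weighted so that every type is covered equally. We show that every such weighting yields a truthful ranking payoff. The extreme weightings, together with Hadamard's inequality, then give the upper bound.

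For the lower bound we take types with nearly equal posteriors. Ranking and IC then impose a finite fragment of Cauchy's functional equation on the payoff. Systems of linear equations with coefficients $0$ and $1$ can be written into this fragment, at one type per equation. An ill-conditioned system turns the reward that separates two close types into a far larger reward for another type.

**Relationship to existing literature.** The closest work is CPRS, whose model and notion of ranking we use. They extend to surveys the characterization of the logarithmic score by Savage (1971) and Bernardo (1979), and the monotonicity lemma of Schervish (1989). They do not study costs.

Minimizing the expected payment subject to nonnegativity and a truth-telling margin is the approach of Jurca and Faltings (2006, 2009) to the peer prediction method of Miller, Resnick and Zeckhauser (2005). Li, Hartline, Shan and Wu (2022) and Chen and Yu (2021) optimize scoring rules under budget constraints. These papers impose no ranking constraint, and we know of no earlier bound on its price.

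The cost of other monotonicity requirements has been studied for contracts by Dütting, Roughgarden and Talgam-Cohen (2019), and for selling several goods by Ben-Moshe, Hart and Nisan (2022). Our requirement differs in that it orders the types separately in each state.

Balanced collections go back to Bondareva (1963) and Shapley (1967), and bounding their weights by determinants is classical. The exponent $1/2$ in our lower bound comes from the anti-Hadamard matrices of Alon and Vũ (1997), who build on Håstad (1994). Alon and Vũ also apply their construction to indecomposable regular multi-hypergraphs, an integer form of balanced collections. Our contribution is the passage, in both directions, between these objects and truthful ranking.

Section 2 sets up the model. Section 3 contains the two theorems, Section 4 treats implementation, and Section 5 concludes. Appendix A deals with ties between posteriors, and Appendix B contains the remaining proofs.

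## 2 Model, Definitions and Assumptions

### 2.1 The model

There are countably many risk-neutral respondents. The state of nature $\Omega$ takes finitely many values, indexed by $i$. Each respondent privately observes his type $T$, which takes finitely many values, at least two, indexed by $k$ or $j$. Types are i.i.d. conditionally on $\Omega$.

### 2.2 The prior and the posteriors

The common prior is the matrix $Q=[q_{ki}]$, where $q_{ki}=\Pr(T=k,\Omega=i)$. We write

$$s_k=\Pr(T=k),\qquad z_k^i=\Pr(\Omega=i\mid T=k),\qquad \pi^i=\Pr(\Omega=i).$$

The vectors $z_k=(z_k^i)_i$ and $\pi=(\pi^i)_i$ satisfy $\pi=\sum_ks_kz_k$.

**Assumption 2.1** *All entries of $Q$ are positive, and the vectors $z_k$ are pairwise distinct.*

We measure disagreement by $R(Q)=\max_{i,k,j}z_k^i/z_j^i$. Note that $z_k^i\le R(Q)\pi^i$.

### 2.3 Equilibrium payoffs and their cost

Consider an anonymous mechanism and a pure equilibrium in which a player's response depends only on his type. Let $F_k^i$ be the expected payment, in state $i$, for the response of type $k$. We call the array $F=[F_k^i]$ a *payoff*, and denote its rows by $F_k$. It may depend on the prior in any way.

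By conditional independence, a player of type $k$ who imitates type $j$ expects $\langle z_k,F_j\rangle$. His loss from that lie, and the planner's expected payment per respondent, are

$$L_{kj}(F)=\langle z_k,F_k-F_j\rangle,\qquad c(F)=\sum_ks_k\langle z_k,F_k\rangle .$$

Both are linear in $F$.

**Definition 2.1** *A payoff $F$ is* IC *if $L_{kj}(F)\ge0$ for all $k,j$. It is* admissible *if its entries are nonnegative and $L_{kj}(F)\ge1$ for all $k\neq j$. It satisfies* PstR *if, for all $i,k,j$,*

$$z_k^i>z_j^i\ \Longrightarrow\ F_k^i\ge F_j^i. \tag{2.1}$$

**Definition 2.2** *Let $C(Q)$ be the least cost of an admissible payoff, and let $C^*(Q)$ be the least cost of an admissible payoff that satisfies PstR. For $M,N\ge2$ and $R>1$, the* price of ranking *is*

$$\Pi(M,N,R)=\sup_Q\frac{C^*(Q)}{C(Q)},$$

*where $Q$ ranges over priors with at most $M$ types, at most $N$ states, and $R(Q)\le R$.*

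Both minima exist and are positive. Indeed, the cost has a positive coefficient on every entry of $F$, and a large multiple of the logarithmic payoff

$$\ell_k^i=\log\frac{z_k^i}{\min_jz_j^i}$$

is admissible, by the Gibbs inequality, and satisfies PstR.

**Remark 2.1** The margin $1$ only fixes the unit of money. CPRS obtain a strict inequality on the right of (2.1). Requiring this would not change the infimum $C^*(Q)$, since one can add an arbitrarily small multiple of $\ell$.

The following estimate is used throughout.

**Lemma 2.1** *Let $F$ be admissible. Then $\langle\pi,F_k\rangle\le c(F)$ for every $k$. Moreover, for all $k\ne j$ there is a state $i$ with $|z_k^i-z_j^i|\ge\pi^i/c(F)$.*

**Proof:** By IC, $\langle\pi,F_k\rangle=\sum_js_j\langle z_j,F_k\rangle\le c(F)$. Hence

$$2\le L_{kj}+L_{jk}=\langle z_k-z_j,F_k-F_j\rangle\le\max_i\frac{|z_k^i-z_j^i|}{\pi^i}\,\langle\pi,F_k+F_j\rangle\le2c(F)\max_i\frac{|z_k^i-z_j^i|}{\pi^i}.\qquad\blacksquare$$

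## 3 The cost of ranking payoffs

### 3.1 Benchmark cases

We begin with the cases in which ranking is free. The proof is in Appendix B.

**Proposition 3.1** *If $Q$ has two states or two types, then $C^*(Q)=C(Q)$.*

One might hope to bound the price in general by using logarithmic payoffs, as BTS does. This gives no bound, even for fixed $M$, $N$ and $R$.

**Example 3.1** Take two states and three equally likely types, whose posteriors of state 1 are $\frac12+\varepsilon$, $\frac12-\varepsilon$ and $\frac14$. For small $\varepsilon$ we have $R(Q)\le3$. Pay each type $1/(2\varepsilon)$ in the state it considers more likely, and add a sufficiently large fixed multiple of $\ell$. This payoff is admissible, so $C^*=C=O(1/\varepsilon)$.

On the other hand, a payoff $\lambda\log z_k^i+\gamma_i$ gives the first two types a unit margin only if $\lambda$ is at least of order $\varepsilon^{-2}$. If it is nonnegative, it pays the first type at least $\lambda\log2$ in state 1. Its cost is then at least of order $\varepsilon^{-2}$.

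### 3.2 Ranking payoffs from balanced collections

A *layer* $e$ consists of a state $i(e)$ and two consecutive distinct values $t<t'$ among the posteriors of that state. Its *width*, *height* and *top set* are

$$w_e=t'-t,\qquad h_e=\frac{t+t'}2,\qquad S_e=\{k:\ z_k^{i(e)}\ge t'\}.$$

The layer *separates* $k$ and $j$ if exactly one of them belongs to $S_e$. A vector $v=(v_e)\ge0$ is *balancing* if

$$\sum_ev_e\mathbf 1_{S_e}(k)=1\quad\text{for every type }k.$$

Since posteriors sum to one,

$$\sum_ew_e\mathbf 1_{S_e}(k)=\sum_i\Big(z_k^i-\min_jz_j^i\Big)=1-\sum_i\min_jz_j^i=:\omega\in(0,1). \tag{3.1}$$

Thus $w/\omega$ is balancing. To any balancing vector $v$ we associate the payoff

$$(F^v)_k^i=\sum_{e:\ i(e)=i}\frac{v_e}{h_e}\,\mathbf 1_{S_e}(k).$$

For $v=w/\omega$ this is, up to a factor, a midpoint Riemann sum for $\ell_k^i$. Other balancing vectors can put much more weight on a thin layer.

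**Proposition 3.2** *For every balancing vector $v$, the payoff $F^v$ is nonnegative, satisfies PstR, and has cost at most $R(Q)$. For all $k\ne j$,*

$$L_{kj}(F^v)\ \ge\sum_{e\text{ separating }k,j}\frac{v_ew_e}{2h_e}. \tag{3.2}$$

**Proof:** Nonnegativity and PstR are immediate. Since $z_k^{i(e)}\le R(Q)h_e$, we have $\langle z_k,F^v_k\rangle\le R(Q)\sum_ev_e\mathbf 1_{S_e}(k)=R(Q)$. Since $v$ is balancing, $\sum_ev_e(\mathbf 1_{S_e}(k)-\mathbf 1_{S_e}(j))=0$. Subtracting this from the definition of the loss gives

$$L_{kj}(F^v)=\sum_e\frac{v_e}{h_e}\big(z_k^{i(e)}-h_e\big)\big(\mathbf 1_{S_e}(k)-\mathbf 1_{S_e}(j)\big).$$

Only separating layers contribute. For such a layer the two factors in parentheses have the same sign, and $|z_k^{i(e)}-h_e|\ge w_e/2$. $\blacksquare$

The next lemma, proved in Appendix B, gives every layer a weight that does not depend on its width.

**Lemma 3.1** *Let $Q$ have at most $M$ types and $N$ states, and let $K=\min(M,N)$. For every layer $e$ there is a balancing vector $v$ with $v_e\ge K^{-M/2}$.*

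### 3.3 When is ranking expensive?

To motivate the next definition, take posteriors $p+\varepsilon x_k$ with $\varepsilon$ small. To leading order, IC says that $\sum_ip^iF_k^i$ does not depend on $k$. Apart from ties, PstR says that $p^iF_k^i=g_i(x_k^i)$ for some nondecreasing functions $g_i$. We look for small sets of types that force these functions to be affine.

Let $n\ge3$ and $H_n=\{x\in\mathbb R^n:\sum_ix^i=0\}$. On $H_n$ we use the norm $|x|=\max_{i\ge2}|x^i|$, which omits the first coordinate.

**Definition 3.1** *Let $X\subset H_n$ be finite.*

*(i) $X$ is* rigid *if the following holds. Whenever real functions $g_1,\dots,g_n$ make $\sum_ig_i(x^i)$ constant on $X$, there are numbers $\lambda,\gamma_1,\dots,\gamma_n$ such that $g_i(x^i)=\lambda x^i+\gamma_i$ for all $x\in X$ and all $i$.*

*(ii) $X$ has* leverage *$D>0$ if some pair $x\neq x'$ in $X$ at minimal distance has equal first coordinates, and the largest and smallest first coordinates in $X$ differ by $D|x-x'|$.*

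**Example 3.2** For $J\ge1$, let $X\subset H_3$ consist of the origin and the $3J$ points

$$2^t(1,-1,0),\qquad2^t(1,0,-1),\qquad2^t(2,-1,-1),\qquad 0\le t<J.$$

Suppose that $\sum_ig_i(x^i)$ is constant on $X$. Normalize $g_i(0)=0$, so that the constant is zero. The first two families give $g_2(-2^t)=g_3(-2^t)=-g_1(2^t)$, and the third then gives $g_1(2^{t+1})=2g_1(2^t)$. Hence $X$ is rigid. All points are integral, so $(1,-1,0)$ and $(1,0,-1)$ are at the minimal distance $1$. The leverage is $2^J$.

The following two propositions are proved in Appendix B. The first converts leverage into cost, and the second supplies large leverage.

**Proposition 3.3** *Let $n\ge3$, and let $X\subset H_n$ be a rigid set with at most $M-1$ points and leverage $D$. For every $R>1$ there is a prior $Q$ with at most $M$ types, with $n$ states and with $R(Q)<R$, such that*

$$\frac{C^*(Q)}{C(Q)}>\frac{R^2D}{4nM^4}.$$

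**Proposition 3.4** *For every $\delta\in(0,\frac12)$ there is $K_0$ such that, whenever $M\ge K\ge K_0$, some rigid set in $H_K$ has at most $M-1$ points and leverage at least $4KM^4K^{(1/2-\delta)M}$.*

We can now prove the main result.

**Theorem 3.1** *Let $M,N\ge2$, $K=\min(M,N)$ and $R>1$.*

*(i) If $K=2$, then $\Pi(M,N,R)=1$.*

*(ii) In all cases, $\Pi(M,N,R)\le R^2M^3K^{M/2}$.*

*(iii) If $N\ge3$ and $M\ge5$, then $\Pi(M,N,R)\ge R^2\,2^{\lfloor(M-2)/3\rfloor}/(12M^4)$.*

*(iv) As $K\to\infty$,*

$$\Pi(M,N,R)=R^2K^{(1/2+o(1))M},$$

*where the $o(1)$ term is bounded in absolute value by a function of $K$ alone that tends to zero.*

**Proof:** Part (i) is Proposition 3.1.

For (ii), write $C=C(Q)$ and fix two types $k\ne j$. By Lemma 2.1, some state $i$ has $|z_k^i-z_j^i|\ge\pi^i/C$. The layers of state $i$ that separate $k$ and $j$ have total width $|z_k^i-z_j^i|$, and there are fewer than $M$ of them. Thus one of them satisfies

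$$w_e\ge\frac{\pi^i}{MC},\qquad h_e\le R\pi^i. \tag{3.3}$$

Choose $v$ for this layer by Lemma 3.1. By Proposition 3.2, $F^v$ is nonnegative and IC, satisfies PstR, costs at most $R$, and has

$$L_{kj}(F^v),\ L_{jk}(F^v)\ \ge\ \frac1{2RMK^{M/2}C}.$$

Add these payoffs over the at most $\binom M2$ pairs, and multiply the sum by $2RMK^{M/2}C$. The result is admissible, satisfies PstR, and costs at most $R^2M^3K^{M/2}C$.

For (iii), apply Proposition 3.3 to Example 3.2 with $J=\lfloor(M-2)/3\rfloor$.

For (iv), Propositions 3.3 and 3.4 give $\Pi\ge R^2K^{(1/2-\delta)M}$ whenever $K\ge K_0(\delta)$. The matching upper bound follows from (ii), since $M^3\le K^{3M/\log K}$. $\blacksquare$

**Remark 3.1** The theorem does not depend on a convention about ties. The payoff constructed in (ii) pays types with equal posteriors equally, while (2.1) imposes nothing on such types. Appendix A also shows that the lower bounds hold on nonempty open sets of priors.

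**Remark 3.2** The proof of Proposition 3.3 uses very unequal type probabilities, but only to obtain the factor $R^2$. For an admissible payoff,

$$\langle z_j,F_j\rangle\ge\langle z_j,F_k\rangle\ge\langle z_k,F_k\rangle/R .$$

Changing the $s_k$ while keeping the posteriors therefore changes each of $C$ and $C^*$ by a factor of at most $R$. So the lower bounds, without the factor $R^2$, also hold for equally likely types.

### 3.4 Weaker forms of ranking

We now show that two natural relaxations of PstR are far cheaper.

**Theorem 3.2** *Let $Q$ have at most $M$ types, any number of states, and $R(Q)\le R$.*

*(i) There is an admissible payoff of cost at most $(1+MR^2)\,C(Q)$ with the following property. In every state in which a single type has the highest posterior, that type receives the highest payment.*

*(ii) For every $\eta\in(0,1]$ there is an admissible payoff $F$ of cost at most*

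$$\Big(1+\frac{MR(1+2\log R)}{\eta^2}\Big)C(Q)$$

*such that $F_k^i\ge F_j^i$ whenever $z_k^i\ge e^\eta z_j^i$.*

The proof, in Appendix B, adds a bonus to the cheapest admissible payoff. In (i), each type is offered a bet on the states in which it is the best expert, at odds that no other type finds attractive. In (ii), a weighted logarithmic score repairs the order in each state. It comes with a fee that depends on the type, and an ordinary logarithmic score offsets the effect of that fee on the order.

## 4 Implementation

The costs $C$ and $C^*$ were defined for a planner who knows $Q$. A planner who is agnostic about the prior cannot do better. We check that she can do equally well, using the questionnaire and the majority device discussed by CPRS.

Let $\phi^i=(q_{ki}/\pi^i)_k$ be the vector of type frequencies in state $i$. As in CPRS, suppose that these vectors are distinct, and identify each state with its vector. The prior is then determined by the posteriors, because $s_k$ is proportional to $\phi_k^i/z_k^i$ for any fixed $i$.

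**Proposition 4.1** *Fix the set of types. For each prior $Q$ with distinct vectors $\phi^i$, choose an admissible payoff $F(Q)$. There is a single mechanism with nonnegative payments such that, for every such $Q$, truth-telling is an equilibrium with payoff $F(Q)$, and every deviation loses at least one unit in expectation.*

**Proof:** Each respondent declares a type and a finitely supported distribution over frequency vectors. Let $\hat z_k$ be the distribution submitted by a strict majority, in limiting frequency, of those who declare type $k$.

Suppose that all $\hat z_k$ exist, that they are the posteriors of a prior $\hat Q$, and that the observed frequency vector is a state $i$ of $\hat Q$. Then everyone who submitted $(k,\hat z_k)$ receives $F_k^i(\hat Q)$, and all other responses receive zero. In every other case all payments are zero.

If the others are truthful, one player cannot change any limiting frequency. So, almost surely, $\hat Q=Q$ and $i$ is the true state. A player of type $k$ who submits $(j,z_j)$ with $j\ne k$ loses $L_{kj}\ge1$. Any other deviation loses $\langle z_k,F_k\rangle$, which is at least $L_{kj}\ge1$ because $F_j\ge0$. $\blacksquare$

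Priors with distinct $\phi^i$ are dense. By Remark 3.1, Theorem 3.1 therefore remains true for an agnostic planner. Like the general implementation in CPRS, this mechanism asks a great deal of the respondents, and it serves only to show that the costs are attainable.

## 5 Conclusions

With nonnegative payments and a fixed margin for honesty, ranking by posteriors is free if there are two states or two types. Otherwise its worst-case price is finite for given $M$ and $R$, but it is exponential in $M$ for each fixed $N\ge3$, and it is $R^2M^{(1/2+o(1))M}$ when $N\ge M$. A planner who needs only a unique best expert, or a ranking up to a fixed tolerance, pays at most a factor linear in $M$ for fixed $R$.

These are worst-case statements, and our extremal priors contain types with very close posteriors. Some feature of this kind is unavoidable. Taking $v=w/\omega\ge w$ in (3.2) and using (3.3) gives

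$$C^*(Q)\le\frac{2R^2M^2}{\min_i\pi^i}\,C(Q)^2 .$$

So a very high price requires either a rare state or types that are already expensive to separate.

We have not determined the exact exponential rate for a fixed number of states. For $N=3$, our lower and upper bounds have bases $2^{1/3}$ and $3^{1/2}$. Nor do we claim that the bounds in Theorem 3.2 are sharp. It would also be interesting to know the price of ordering only the best few experts.

## 6 Appendix A

### 6.1 Breaking ties

Rigidity uses equal coordinates, whereas PstR says nothing about equal posteriors. The following lemma closes this gap without adding types.

Fix points $x_1,\dots,x_m\in H_n$, and equip the $m\times n$ matrices with the entrywise inner product. Let $\mathcal Z$ be the subspace of matrices whose row sums are all equal. Let $\mathcal E$ be the subspace of matrices $G$ such that $G_k^i=G_j^i$ whenever $x_k^i=x_j^i$.

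**Lemma 6.1** *Let $\Phi$ be orthogonal to $\mathcal E\cap\mathcal Z$. Then there is a matrix $W$ with zero row sums such that $\langle\Phi,G\rangle\le0$ for every $G\in\mathcal Z$ that satisfies*

$$x_k^i=x_j^i\ \text{ and }\ W_k^i>W_j^i\quad\Longrightarrow\quad G_k^i\ge G_j^i. \tag{6.1}$$

**Proof:** Since $(\mathcal E\cap\mathcal Z)^\perp=\mathcal Z^\perp+\mathcal E^\perp$, we can write $\Phi=\Gamma-U$ with $\Gamma\in\mathcal Z^\perp$ and $U\in\mathcal E^\perp$. Subtract from both $\Gamma$ and $U$ the orthogonal projection of $U$ on $\mathcal E^\perp\cap\mathcal Z^\perp$. After this we also have

$$U\in(\mathcal E^\perp\cap\mathcal Z^\perp)^\perp=\mathcal E+\mathcal Z .$$

Write $U=V+W$ with $V\in\mathcal E$ and $W\in\mathcal Z$. Constant matrices belong to both subspaces, so we may take the row sums of $W$ to be zero.

Fix a column $i$ and a maximal set $S$ of indices $k$ with a common value of $x_k^i$. Since $U\in\mathcal E^\perp$, we have $\sum_{k\in S}U_k^i=0$. Since $V\in\mathcal E$, we have $U_k^i-U_j^i=W_k^i-W_j^i$ for $k,j\in S$. Therefore, by (6.1),

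$$\sum_{k\in S}U_k^iG_k^i=\frac1{2|S|}\sum_{k,j\in S}(W_k^i-W_j^i)(G_k^i-G_j^i)\ge0.$$

Summing over all such $i$ and $S$ gives $\langle U,G\rangle\ge0$. Finally, $\langle\Gamma,G\rangle=0$ because $G\in\mathcal Z$. $\blacksquare$

### 6.2 Perturbing the prior

**Lemma 6.2** *On the priors of a given size, the ratio $C^*/C$ is lower semicontinuous.*

**Proof:** Let $Q_t\to Q$. A payoff admissible for $Q$ becomes admissible for $Q_t$ after multiplication by $1+o(1)$. Hence $\limsup C(Q_t)\le C(Q)$.

Next take payoffs attaining $C^*(Q_t)$. Along any subsequence with bounded costs, their entries are bounded, because the entries of $Q$ are positive. Every limit point is admissible for $Q$. It also satisfies PstR for $Q$, since a strict inequality between posteriors of $Q$ holds for $Q_t$ when $t$ is large. Hence $\liminf C^*(Q_t)\ge C^*(Q)$. $\blacksquare$

Both inequalities in the conclusion of Proposition 3.3 are strict, so they persist in a neighborhood of the prior constructed there. That neighborhood contains priors with no tied posteriors and with distinct vectors $\phi^i$.

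## 7 Appendix B

**Proof of Proposition 3.1:**

For two states we use the argument of Schervish (1989), which also appears in CPRS. Let $F$ be admissible, let $z_k^1>z_j^1$, and put $\Delta^i=F_k^i-F_j^i$. The affine function $t\mapsto t\Delta^1+(1-t)\Delta^2$ is negative at $z_j^1$ and positive at $z_k^1$. It is therefore negative at $0$ and positive at $1$, that is, $\Delta^2<0<\Delta^1$. So every admissible payoff satisfies PstR.

For two types, take an optimal admissible payoff. Replace $F_1$ by a payment in a single state that maximizes $z_1^i/z_2^i$, keeping $\langle z_1,F_1\rangle$ fixed. This does not increase $\langle z_2,F_1\rangle$. Treat $F_2$ symmetrically. The new payoff is admissible and has the same cost. Each type is paid only in a state in which its posterior is strictly the higher one, so PstR holds. $\blacksquare$

**Proof of Lemma 3.1:**

The balancing vectors form a bounded polytope, because every top set is nonempty. By (3.1), the polytope contains a point with all coordinates positive. Hence it has a vertex $v$ with $v_e>0$.

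At a vertex, the vectors $\mathbf 1_{S_{e'}}$ with $v_{e'}>0$ are linearly independent. Let $d\le M$ be their number. Restricting them to $d$ suitable types gives the columns of an invertible $d\times d$ matrix $B$ with entries $0$ and $1$. The vector $\tilde v$ of positive coordinates of $v$ solves $B\tilde v=\mathbf 1$. By Cramer's rule, $v_e\ge1/|\det B|$.

The top sets of any one state are nested. Among the columns of $B$ that belong to one state, keep the smallest, and replace each of the others by its difference from the next smaller one. This preserves the determinant. The new matrix has entries $0$ and $1$, and each row has at most one $1$ per state. So each row has at most $\min(N,d)\le K$ ones, and Hadamard's inequality gives $|\det B|\le K^{d/2}\le K^{M/2}$. $\blacksquare$

**Proof of Proposition 3.3:**

Write $X=\{x_1,\dots,x_m\}$, where $m\le M-1$, and rescale so that the minimal distance is $1$. There are indices $a,b,u,u'$ such that, with $\xi=x_a-x_b$,

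$$|\xi|=1,\qquad\xi^1=0,\qquad x_u^1-x_{u'}^1=D.$$

*Step 1: The prior.* We first choose $\theta_2,\dots,\theta_n\in[1,2]$ so that every pair $k\ne j$ has two distinct coordinates $i,i'\ge2$ with

$$\big|\theta_i(x_k^i-x_j^i)-\theta_{i'}(x_k^{i'}-x_j^{i'})\big|\ge M^{-2}. \tag{7.1}$$

For each pair, take $i\ge2$ with $|x_k^i-x_j^i|\ge1$, and take any other $i'\ge2$. If the $\theta$'s are independent and uniform on $[1,2]$, then (7.1) fails with probability at most $2M^{-2}$, as one sees by conditioning on $\theta_{i'}$. There are fewer than $M^2/2$ pairs, so a suitable choice exists.

Put $r=(1+R)/2$, so that $1<r<R$ and $r>R/2$. Define a probability vector $p$ by

$$p^1=\frac1{1+r},\qquad p^i=\frac1{\kappa\theta_i}\quad(i\ge2),$$

where $\kappa>0$ is the normalizing constant. Since $\xi^1=0$ and $|\xi|=1$,

$$0<I:=\sum_i\frac{(\xi^i)^2}{p^i}\le2\kappa(n-1).$$

Define the matrix $\Phi$ by

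$$\langle\Phi,G\rangle=\sum_i\frac{\xi^i}{p^i}\,(G_a^i-G_b^i)-\frac ID\,(G_u^1-G_{u'}^1).$$

By rigidity, every $G\in\mathcal E\cap\mathcal Z$ has the form $G_k^i=\lambda x_k^i+\gamma_i$, and then $\langle\Phi,G\rangle=\lambda I-\lambda I=0$. Let $W$ be the matrix given by Lemma 6.1.

The prior $Q_\varepsilon$ has types $0,1,\dots,m$, with

$$s_0=1-m\varepsilon,\qquad z_0=\Big(rp^1,\frac{p^2}r,\dots,\frac{p^n}r\Big),$$

$$s_k=\varepsilon,\qquad z_k=p+\varepsilon x_k+\varepsilon^2W_k\qquad(1\le k\le m).$$

Each posterior vector sums to one, and Assumption 2.1 holds for small $\varepsilon>0$. As $\varepsilon\to0$ with everything else fixed, $\pi\to z_0$ and $R(Q_\varepsilon)\to r<R$.

*Step 2: An upper bound on $C$.* We use the standard device of offering a choice between two bets. Given types $k\ne j$ and states $i\ne i'$, put $h=(z_k+z_j)/2$. Consider two tickets. One pays $1/h^i$ in state $i$, and the other pays $1/h^{i'}$ in state $i'$. Give every type a ticket that it values most. This defines a nonnegative IC payoff.

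Type $k$ values the first ticket above the second by

$$\beta=\frac12\left[\frac{z_k^i-z_j^i}{h^i}-\frac{z_k^{i'}-z_j^{i'}}{h^{i'}}\right],$$

and for type $j$ the corresponding difference is $-\beta$. Hence $L_{kj}=L_{jk}=|\beta|$.

For a pair $k,j\ge1$, use the states in (7.1). Then $|\beta|\ge(1-o(1))\,\varepsilon\kappa/(2M^2)$. The cost of the payoff tends to $1/r$, because $s_0\to1$ and type $0$ values either ticket at $1/r+o(1)$. For a pair $0,k$, use states $1$ and $2$. Then $|\beta|\to2(r-1)/(r+1)>0$, and the cost stays bounded.

Divide each of these payoffs by its $|\beta|$, and add them. The sum is admissible, so

$$\limsup_{\varepsilon\to0}\ \varepsilon C(Q_\varepsilon)\le\binom m2\frac{2M^2}{r\kappa}\le\frac{M^4}{r\kappa}. \tag{7.2}$$

*Step 3: A lower bound on $C^*$.* We claim that

$$\liminf_{\varepsilon\to0}\ \varepsilon C^*(Q_\varepsilon)\ge\frac{rD}{\kappa(n-1)}. \tag{7.3}$$

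We may assume that the left side is finite. Take a sequence $\varepsilon\to0$ along which it is attained as a limit, and let $F=F(\varepsilon)$ attain $C^*(Q_\varepsilon)$. By Lemma 2.1,

$$\pi^iF_k^i\le C^*(Q_\varepsilon)\quad\text{for all }i,k. \tag{7.4}$$

So $\varepsilon F$ is bounded. Along a subsequence, the limits

$$G_k^i=\lim\varepsilon p^iF_k^i\ge0\qquad(1\le k\le m)$$

exist. They have three properties.

First, for $k,j\ge1$ we have $0\le\varepsilon L_{kj}(F)\to\sum_i(G_k^i-G_j^i)$. Exchanging $k$ and $j$ shows that the row sums of $G$ are equal, that is, $G\in\mathcal Z$.

Second, if $x_k^i=x_j^i$ and $W_k^i>W_j^i$, then $z_k^i>z_j^i$, and PstR gives $G_k^i\ge G_j^i$. So (6.1) holds, and Lemma 6.1 yields $\langle\Phi,G\rangle\le0$.

Third, admissibility gives

$$2\le L_{ab}+L_{ba}=\big\langle\xi+\varepsilon(W_a-W_b),\ \varepsilon(F_a-F_b)\big\rangle\ \longrightarrow\ \sum_i\frac{\xi^i}{p^i}(G_a^i-G_b^i).$$

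Combining the last two facts,

$$2\le\frac ID\,(G_u^1-G_{u'}^1)\le\frac{2\kappa(n-1)}D\,G_u^1 .$$

By (7.4), $\varepsilon C^*(Q_\varepsilon)\ge\varepsilon\pi^1F_u^1\to rG_u^1$. This proves (7.3).

Dividing (7.3) by (7.2), we obtain

$$\liminf_{\varepsilon\to0}\frac{C^*(Q_\varepsilon)}{C(Q_\varepsilon)}\ge\frac{r^2D}{(n-1)M^4}>\frac{R^2D}{4nM^4}.$$

Any sufficiently small $\varepsilon$ gives the required prior. $\blacksquare$

The next proof uses the following published result.

**Lemma 7.1 (Alon and Vũ 1997).** *Let $\chi(d)$ be the largest absolute value of an entry of $A^{-1}$, over all invertible $d\times d$ matrices $A$ with entries in $\{0,1\}$. Then $\chi(d)=d^{(1/2+o(1))d}$ as $d\to\infty$.*

**Proof of Proposition 3.4:**

Let $M\ge K\ge4$. Put $d=K-2$, and write $M-4=Jd+d'$ with $J\ge0$ and $0\le d'<d$. Set $\chi(0)=1$.

*Step 1: A linear system.* We build a system in which each variable has a color in $\{1,\dots,K\}$. Each equation will say that a sum of variables of distinct colors is zero.

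Begin with a variable $y_0$ of color $2$, a variable $y_-$ of color $3$, and the equation $y_0+y_-=0$. Declare $y_0$ to be the *current* variable.

Next append $J$ blocks of size $d$, and one block of size $d'$ if $d'>0$. A block of size $\nu$ is defined as follows. Let $t$ be the current variable. Choose an invertible $\nu\times\nu$ matrix $A$ with entries in $\{0,1\}$, and indices $\alpha,\beta$, such that $|(A^{-1})_{\beta\alpha}|=\chi(\nu)$. Introduce a vector $y$ of $\nu$ new variables. Give them distinct colors in $\{2,\dots,K\}$, all different from the color of $t$. This is possible since $\nu\le K-2$. Impose the $\nu$ equations

$$Ay+t\,\mathbf e_\alpha=0,$$

where $\mathbf e_\alpha$ is the $\alpha$-th unit vector. They determine $y$ linearly from $t$, and $|y_\beta|=\chi(\nu)|t|$. Make $y_\beta$ the current variable.

Finally, introduce a variable $y_*$ of color $1$ and the equation $t+y_*=0$, where $t$ is the current variable.

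There are $M-2$ equations, and they determine all variables linearly from $y_0$. In the solution with $y_0=1$,

$$|y_*|=D_0:=\chi(d)^J\chi(d').$$

*Step 2: The size of $D_0$.* By Lemma 7.1 there is a constant $A_\delta\ge0$ such that $\log\chi(\nu)\ge\frac{1-\delta}2\nu\log\nu-A_\delta$ for all $\nu\ge0$, with the convention $0\log0=0$. Also, $d'\log d'\ge d'\log d-d$. Therefore

$$\log D_0\ge\frac{1-\delta}2(M-4)\log(K-2)-d-(J+1)A_\delta\ge\frac{1-\delta}2M\log K-O(M),$$

where the implied constant depends only on $\delta$. Since $\log(4KM^4)=O(M)$, for $K\ge K_0(\delta)$ we have

$$D_0\ge4KM^4K^{(1/2-\delta)M}>K.$$

*Step 3: The set.* Use the solution with $y_0=1$. To each equation associate the point whose $i$-th coordinate is the value of its variable of color $i$, or zero if it has no such variable. These points lie in $H_K$. Let $X$ consist of these points and the origin. It has at most $M-1$ elements.

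Suppose that $\sum_ig_i(x^i)$ is constant on $X$. Normalize $g_i(0)=0$, so that the constant is zero. Assign to each variable of color $i$ and value $y$ the new value $g_i(y)$. The new values again solve the system, so they are $\lambda$ times the old ones, where $\lambda=g_2(1)$. The $i$-th coordinate of any point of $X$ is either zero or the value of a variable of color $i$. Hence $g_i(x^i)=\lambda x^i$ on $X$, and $X$ is rigid.

The point $x_*$ of the last equation is the only point with a nonzero first coordinate, and $|x_*^1|=D_0$. Since coordinates sum to zero, $|x_*-x|\ge D_0/(K-1)>1$ for every other $x\in X$. The point of the first equation is at distance $1$ from the origin. So the minimal distance is at most $1$, and a pair attaining it does not include $x_*$. Both points of that pair have first coordinate zero. Thus $X$ has leverage at least $D_0$. $\blacksquare$

**Proof of Theorem 3.2:**

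Let $F$ be admissible with cost $C=C(Q)$, and put $f^i=\max_kF_k^i$. By Lemma 2.1,

$$\langle\pi,f\rangle\le\sum_k\langle\pi,F_k\rangle\le MC .$$

Adding a nonnegative IC payoff to $F$ preserves admissibility.

(i) Let $A_k$ be the set of states in which type $k$ alone has the highest posterior. These sets are disjoint. Since posteriors sum to one, the complement $A_k^c$ is nonempty. Put

$$a_k=\langle z_k,f\mathbf 1_{A_k}\rangle,\qquad\tau_k=\frac{a_k}{z_k(A_k^c)},$$

where $z_k(A)=\sum_{i\in A}z_k^i$. The $k$-th bonus gives the vector $f\mathbf 1_{A_k}$ to type $k$, and the vector $\tau_k\mathbf 1_{A_k^c}$ to every other type.

Type $k$ values both vectors at $a_k$. A type $j\ne k$ values the first at no more than $a_k$. It values the second between $a_k$ and $Ra_k$, because $z_k(A_k^c)\le z_j(A_k^c)\le Rz_k(A_k^c)$. So each bonus is IC, and the total cost of the bonuses is at most

$$R\sum_ka_k\le R^2\langle\pi,f\rangle\le MR^2C.$$

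Add all the bonuses to $F$, and let $i\in A_k$. In state $i$, the $k$-th bonus pays $f^i$ to type $k$ and nothing to the others. For $l\ne k$, the $l$-th bonus pays $\tau_l$ to type $k$ and at most $\tau_l$ to anyone. Hence the payment of type $k$ exceeds that of any other type $j$ by at least $F_k^i+f^i-F_j^i\ge0$.

(ii) Put $B=MRC$, so that $0\le\langle z_k,f\rangle\le B$ for all $k$. Define

$$P_k^i=f^i\ell_k^i+B-\langle z_k,f\rangle\ge0 .$$

Up to terms that do not depend on the type, this is the penalized weighted likelihood score of Pelenis; see Holzmann and Klar (2017). It is IC, since

$$L_{kj}(P)=\sum_if^i\Big(z_k^i\log\frac{z_k^i}{z_j^i}-z_k^i+z_j^i\Big)$$

and every summand is nonnegative. Hence

$$\tilde F=F+\frac1\eta P+\frac B{\eta^2}\,\ell$$

is admissible. If $z_k^i\ge e^\eta z_j^i$, then $\ell_k^i-\ell_j^i\ge\eta$, and so

$$\tilde F_k^i-\tilde F_j^i\ge-f^i+\Big(f^i-\frac B\eta\Big)+\frac B\eta=0.$$

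Finally, $0\le\ell_k^i\le\log R$ gives $c(P)\le B(1+\log R)$ and $c(\ell)\le\log R$. As $\eta\le1$, we obtain $c(\tilde F)\le C+B(1+2\log R)/\eta^2$. $\blacksquare$
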